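# A Uniformly Superlinearly Convergent Method for Convex Programming with a Polynomial Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization over a polyhedron of a polynomial of degree $d$ that is convex on $\mathbb R^n$. We assume that a solution exists and that a feasible point is given, with a bound on its optimality gap. A sequential quadratic programming method is shown to reduce this bound by a factor $\epsilon$ in $O(nd^3\log\log(1/\epsilon))+\mathrm{poly}(n,d)$ iterations. The estimate does not depend on the coefficients, the constraints or the starting point. It needs no uniqueness, strict complementarity or error bound. It also holds when a polyhedral convex function is added to the objective. In that setting, for fixed $d\ge4$, its leading term is optimal among deterministic methods that see this function only through quadratic subproblems. In exact real arithmetic with root extraction, equality constrained problems and network flow problems with separable convex polynomial costs can therefore be solved in $\mathrm{poly}(n,d)\log\log(1/\epsilon)$ operations.

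## 1 Introduction

Much work has gone into weakening the hypotheses under which convex programs can be solved superlinearly. For the problem

$$\min_x\ f(x),\qquad Ax=b,\qquad x\ge0, \tag{1}$$

Monteiro and Wright [11] gave a globally convergent potential reduction method that can be superlinear even when the solution is not unique. They assume strict complementarity. They also assume (their Assumption 5) that the linearization of $\nabla f$ at the current point predicts the gradient at the nearest solution to second order in the duality gap. This fails already for $f(x)=(x-1)^4$. Strict complementarity has since been removed for linear complementarity problems by Mizuno [9] and for semidefinite programs by Mohammad-Nezhad et al. [10]. Degenerate nonlinear objectives have been treated under uniform convexity by Doikov and Nesterov [4], and under Hölderian error bounds by Lee and Wright [8].

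These superlinear rates are asymptotic, and the iteration at which they set in depends on the data. Global estimates for convex polynomials are known, but they give linear rates. Examples are the results of Slot et al. [17] for the ellipsoid method, Nesterov [12] for quartics, Adil et al. [1] for $\ell_p$ regression, and Hochbaum and Shanthikumar [7] for separable problems. Global bounds proportional to $\log\log(1/\epsilon)$ are known for univariate polynomials (Renegar [13]) and the trust region subproblem (Ye [20]). They are also known for general semialgebraic problems, at a cost exponential in $n$ (Renegar [14]).

In this paper we obtain a global $\log\log(1/\epsilon)$ bound for convex polynomial objectives that is polynomial in the dimension and the degree. We know of no earlier bound of this kind, even without constraints. We treat the problem

$$\min_x\ F(x)=f(x)+\psi(x), \tag{2}$$

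where $f$ is a convex polynomial of degree at most $d$ and $\psi$ is, for instance, a polyhedral convex function. A *subproblem* is a problem

$$\min_x\ q(x)+\psi(x) \tag{3}$$

with $q$ convex and quadratic. For problem (1), $\psi$ is the indicator function of the feasible set and (3) is a quadratic program. Given $x^0$ and $\Delta_0\ge F(x^0)-\min F$, our algorithm finds a point with gap at most $\epsilon\Delta_0$ within

$$C\,nd^3\log\log(1/\epsilon)+(nd)^C \tag{4}$$

iterations, where $C$ is an absolute constant. Each iteration solves at most two subproblems. The use of quadratic programs in place of barrier steps matters: the examples of Allamigeon et al. [2] rule out a bound like (4) for log-barrier path following in the usual wide neighborhood, even when $f$ is linear.

The algorithm does not assume the linearization property of [11]. It constructs a point at which a property of that kind holds, and linearizes there. This point need not be feasible, and it need not be closer to the solution than the current iterate. The construction works when $f$, seen from a solution, is nearly weighted homogeneous over a range of scales around the current gap. Our main structural result is that the scales split into polynomially many ranges of this kind, of which only $O(nd)$ are long. Within a range we tolerate distortions that grow like a small power of the ratio of scales, in the spirit of the neighborhood used in [11].

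Several ingredients have precedents. The norms of Section 3 come from Bruna et al. [3]. Schulz [16] found the weighted homogeneous leading part of a convex function of finite type in the limit of small scales; we need a quantitative version at all scales. Locating a cluster of roots through a high derivative is an idea used in one variable by Renegar [13]. Charging the work to a bounded number of changes of regime follows Vavasis and Ye [18].

Section 2 states the assumptions, and Section 3 develops the geometry of convex polynomials. Section 4 describes the fast step. Section 5 embeds it in a global algorithm and proves (4). Section 6 contains lower bounds.

We use the following notation. The Euclidean norm is $|\cdot|$, and $|h|_H=(h^THh)^{1/2}$. Logarithms are natural. We write $\nabla^kf(x)[h_1,\dots,h_k]$ for the $k$th derivative, with exponents for repeated arguments, and

$$D(x,h)=f(x+h)-f(x)-\nabla f(x)^Th .$$

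Constants in $O(\cdot)$ are absolute.

## 2 Assumptions

The following assumptions hold throughout Sections 2–5.

**Assumption 1.** *The function $f$ is a polynomial of degree at most $d$, where $d\ge2$ is known, and is convex on $\mathbb R^n$.*

**Assumption 2.** *The function $\psi$ is closed, proper and convex. If $f$ is affine on some line, then $\psi$ is polyhedral.*

**Assumption 3.** *Problem (2) has a solution. A point $x^0$ and a number $\Delta_0>0$ with $F(x^0)-F^*\le\Delta_0$ are given, where $F^*=\min F$.*

For problem (1), the duality gap of any primal-dual feasible point can serve as $\Delta_0$.

An *operation* is an arithmetic operation or comparison on real numbers, the extraction of a $k$th root of a positive number with $k\le d$, or an evaluation of $f$. We never need the coefficients of $f$. Every derivative that the algorithm uses has the form $\nabla^kf(y)[v^{k-1},h]$, and can be found by interpolation on a plane in $(nd)^{O(1)}$ operations.

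**Lemma 2.1.** *In $(nd)^{O(1)}$ operations, problem (2) can be reduced to the case in which $f$ is affine on no line. Each subproblem of the reduced problem is solved by one subproblem of the original problem.*

*Proof.* If $f$ is affine on one line with direction $v$, then $\nabla f^Tv$ is constant [15, §8]. These directions form a subspace $\mathcal L$.

Start with $W=\mathbb R^n$ and repeatedly pick $0\ne v\in W$. If $v\in\mathcal L$, record $v$ and replace $W$ by $W\cap v^\perp$. Otherwise replace $W$ by $W\cap a^\perp$, where $a=\nabla f(v)-\nabla f(0)$; here $a\perp\mathcal L$ and $a^Tv>0$. At all times $\mathcal L$ is spanned by $\mathcal L\cap W$ and the recorded vectors. After $n$ passes we therefore know $\mathcal L$.

In suitable coordinates, $f(x)=\bar f(x')+c^Tx''$ with $\bar f$ affine on no line. Put $\bar\psi(x')=\inf_{x''}\{c^Tx''+\psi(x',x'')\}$. If $\mathcal L\neq\{0\}$, then $\psi$ is polyhedral. Since $F$ is bounded below, $\bar\psi$ is then proper and polyhedral, and the infimum is attained when finite. Minimizing $q(x')+c^Tx''+\psi(x)$ solves a reduced subproblem and also supplies the optimal $x''$. If $\mathcal L=\mathbb R^n$, one subproblem solves (2). ∎

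From now on $f$ is affine on no line, and $x^*$ denotes a solution. Since $-\nabla f(x^*)\in\partial\psi(x^*)$,

$$D(x^*,x-x^*)\le F(x)-F^*\qquad\text{for all }x. \tag{5}$$

We fix the constants

$$\gamma=2d^2,\qquad \rho=2n\gamma,\qquad \kappa=2n\log\rho,$$

$$\delta=\frac1{C_0n^2d^4},\qquad \bar\theta=2^{-4C_0n^4d^3},\qquad R_0=2d^2\log(1/\bar\theta),$$

where $C_0>30$ is a sufficiently large absolute integer. Since $\log\rho\le2nd$, we have $\delta R_0\ge\kappa$.

## 3 Technical Results

We first attach a norm to each point and each level of the objective, and show how to approximate it by a Euclidean norm. We then study how the norm at $x^*$ changes with the level. The main results of the section are Lemmas 3.5 and 3.6.

For $\Delta>0$, let $\|\cdot\|_{x,\Delta}$ be the norm with unit ball $\{h\mid D(x,h)+D(x,-h)\le\Delta\}$. Define also

$$\nu_{x,\Delta}(h)=\max_{2\le k\le d}\left(\frac{|\nabla^kf(x)[h^k]|}{k!\,\Delta}\right)^{1/k}.$$

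**Lemma 3.1.**

*(a) If $\nu_{x,\Delta}(h)\le1/2$, then $D(x,h)\le2\nu_{x,\Delta}(h)^2\Delta$.*

*(b) $\nu_{x,\Delta}(h)/\gamma\le\|h\|_{x,\Delta}\le2\nu_{x,\Delta}(h)$.*

*(c) If $D(z,x-z)\le\Delta$, then $\|x-z\|_{x,\Delta}\le2\gamma$, and the norms $\|\cdot\|_{x,\Delta}$ and $\|\cdot\|_{z,\Delta}$ agree within a factor $7\gamma^2$.*

*Proof.* Summing the Taylor series gives (a), and (a) gives the second inequality in (b).

Suppose that $D(z,u)\le\Delta$. Then $p(t)=D(z,tu)$ lies in $[0,\Delta]$ for $t\in[0,1]$. Markov's inequality gives $|p^{(k)}|\le\gamma^k\Delta$ on $[0,1]$. Taking $t=0$ proves the first inequality in (b). Taking $t=1$ and $u=x-z$ proves $\|x-z\|_{x,\Delta}\le2\gamma$.

Expansion at $t=1$ also gives $p(1+1/\gamma)\le3\Delta$. Let $\|h\|_{z,\Delta}\le1$ and $h'=h/(\gamma+1)$. The points $u\pm h'$ are convex combinations of $(1+1/\gamma)u$ and $\pm h$. Hence

$$D(x,h')+D(x,-h')\le D(z,u+h')+D(z,u-h')\le6\Delta,$$

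and so $\|h\|_{x,\Delta}\le6(\gamma+1)\le7\gamma$.

For the converse, note that $D(x,z-x)\le p'(1)\le\gamma\Delta$. Exchanging $x$ and $z$ and working at level $\gamma\Delta$, we get

$$\|h\|_{z,\Delta}\le\gamma\|h\|_{z,\gamma\Delta}\le7\gamma^2\|h\|_{x,\gamma\Delta}\le7\gamma^2\|h\|_{x,\Delta}.\qquad∎$$

The next lemma is a standard ellipsoidal rounding (see [5]), with an initialization that makes its cost independent of the data.

**Lemma 3.2.** *Given $x$ and $\Delta$, one can compute in $(nd)^{O(1)}$ operations a positive definite matrix $H=H(x,\Delta)$ such that*

$$|h|_H\le\|h\|_{x,\Delta}\le2n|h|_H\qquad\text{for all }h. \tag{6}$$

*In particular, $|h|_H$ and $\nu_{x,\Delta}(h)$ agree within a factor $\rho$.*

*Proof.* Drop the subscripts and let $S(h)=D(x,h)+D(x,-h)$. If $\|v\|>1$, put $a(v)=\nabla S(v)/(\nabla S(v)^Tv)$. Then $a(v)^Tv=1$, and by convexity and symmetry $|a(v)^Th|\le\|h\|$ for all $h$.

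Choose $v_1,\dots,v_n$ in turn, with $v_j$ orthogonal to $a(v_1),\dots,a(v_{j-1})$ and $\nu(v_j)=2\gamma$. Then $2\le\|v_j\|\le4\gamma$. Set $H=\frac1n\sum_ja(v_j)a(v_j)^T$, so that the first inequality in (6) holds. The matrix $(a(v_i)^Tv_j)$ is unit triangular, so $\det(v_i^THv_j)=n^{-n}$.

Take an $H$-orthonormal basis $u_1,\dots,u_n$. If every $\|u_i\|\le2\sqrt n$, then (6) holds. Otherwise let $a=a(u_i/(2\sqrt n))$ for an offending $i$, replace $H$ by $(nH+aa^T)/(n+1)$, and repeat. This preserves the first inequality in (6). Since $a^TH^{-1}a\ge4n$, it multiplies $\det H$ by at least $5/e$. Hadamard's inequality gives $\det(v_i^THv_j)\le(4\gamma)^{2n}$ throughout, so there are $O(n\log\rho)$ updates. ∎

The remaining objects in this section are used only in the analysis. For $s\in\mathbb R$ and $h\ne0$, put

$$|h|_s=|h|_{H(x^*,e^s)},\qquad U(s)=\tfrac12\log\det H(x^*,e^s),\qquad g_h(s)=\log\nu_{x^*,e^s}(h).$$

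The function $g_h$ is a maximum of affine functions with slopes in $\{-1/2,\dots,-1/d\}$. It is therefore convex, and

$$\big|\log|h|_s-g_h(s)\big|\le\log\rho. \tag{7}$$

**Lemma 3.3.** *There is a convex function $V$, with slopes in $[-n/2,0]$, such that $V\le U\le V+\kappa$.*

*Proof.* Let $s=\lambda s_1+(1-\lambda)s_2$ with $\lambda\in[0,1]$. Take a basis $(u_i)$ of determinant one that is orthogonal for both $|\cdot|_{s_1}$ and $|\cdot|_{s_2}$. Hadamard's inequality, (7) and the convexity of the $g_{u_i}$ give

$$U(s)\le\sum_i\log|u_i|_s\le\lambda U(s_1)+(1-\lambda)U(s_2)+\kappa .$$

In one variable, the convex envelope is the infimum over two-point combinations. The convex envelope $V$ of $U$ thus satisfies $V\le U\le V+\kappa$.

For $s<s'$, (7) also gives $-n(s'-s)/2-\kappa\le U(s')-U(s)\le\kappa$. Letting $s\to-\infty$ or $s'\to\infty$ bounds the slopes of $V$. ∎

The integer $\lfloor V'_+(s)/\delta\rfloor$ is nondecreasing in $s$. We call the intervals on which it is constant *cells*. There are at most $n/(2\delta)+2$ of them. A pair $(s,R)$ is *regular* if $R\ge R_0$ and $[s-R,s+R]$ lies in one cell.

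**Lemma 3.4.** *Let $(s,R)$ be regular. There are a basis $u_1,\dots,u_n$ and integers $k_i\in[2,d]$ such that, for $t\in\{-R,0,R\}$ and $y\ne0$,*

$$e^{-7\delta R}\le\frac{|\sum_iy_iu_i|_{s+t}}{(\sum_iy_i^2e^{-2t/k_i})^{1/2}}\le e^{7\delta R}. \tag{8}$$

*Moreover, the mean slope of $V$ on $[s-R,s+R]$ is within $4\delta$ of $-\sum_i1/k_i$.*

*Proof.* Choose the $u_i$ orthogonal for both $|\cdot|_{s-R}$ and $|\cdot|_{s+R}$, with $|u_i|_s=1$. Let $\Gamma$ be their Gram matrix for $|\cdot|_s$. Write $g_i=g_{u_i}$ and

$$\beta_i=\tfrac12\big(g_i(s-R)+g_i(s+R)\big)-g_i(s)\ge0 .$$

The slope of $V$ varies by at most $\delta$ on the cell. Using Lemma 3.3, (7) and $\kappa\le\delta R$, we obtain

$$\begin{aligned}\tfrac12\log\det\Gamma&=U(s)-\tfrac12\sum_\pm U(s\pm R)+\tfrac12\sum_i\sum_\pm\log|u_i|_{s\pm R}\\&\ge-\tfrac12\delta R-2\kappa+\sum_i\beta_i\ \ge\ \sum_i\beta_i-3\delta R .\end{aligned}$$

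Since $\Gamma$ has unit diagonal, $\det\Gamma\le1$. Hence $\sum_i\beta_i\le3\delta R$ and $\det\Gamma\ge e^{-6\delta R}$. The eigenvalues of $\Gamma$ sum to $n$, so any $n-1$ of them have product at most $e$. They therefore lie in $[e^{-6\delta R-1},n]$, which proves (8) for $t=0$.

Let $k_i$ attain the maximum that defines $g_i(s)$. The two numbers $g_i(s\pm R)-g_i(s)\pm R/k_i$ are nonnegative and sum to $2\beta_i$. By (7),

$$\big|\log|u_i|_{s\pm R}\pm R/k_i\big|\le2\beta_i+2\log\rho\le7\delta R,$$

which proves (8) for $t=\pm R$. Summing the differences $g_i(s+R)-g_i(s-R)$ over $i$ gives

$$\Big|V(s+R)-V(s-R)+2R\sum_i1/k_i\Big|\le2\sum_i\beta_i+2\kappa\le8\delta R.\qquad∎$$

**Lemma 3.5.** *At most $10nd$ cells have length greater than $2R_0$.*

*Proof.* In each such cell choose a regular pair $(s,R)$ with $R=R_0$, and call the multiset $\{k_i\}$ the type of the cell. By the last claim of Lemma 3.4, at most ten cells share a type.

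We claim that, for each $m\in[3,d]$, the number of $k_i\ge m$ is nondecreasing from cell to cell. Otherwise there are chosen points $s<s'$, with bases $(u_i)$ and $(u_i')$, and a nonzero vector

$$h\in\operatorname{span}\{u_i\mid k_i\ge m\}\cap\operatorname{span}\{u'_i\mid k'_i\le m-1\}.$$

By (7), (8) and the convexity of $g_h$,

$$-\frac Rm-15\delta R\le g_h(s+R)-g_h(s)\le g_h(s'+R)-g_h(s')\le-\frac R{m-1}+15\delta R .$$

This contradicts $30\delta<1/d^2$. The counts determine the type and lie in $[0,n]$, so at most $n(d-2)+1\le nd$ types occur. ∎

Now fix a regular pair $(s,R)$ and put $\Delta=e^s$. The *normalized coordinates* of the point $x^*+\sum_iy_iu_i$ are $y$. We set

$$\varphi(y)=\frac1\Delta D\Big(x^*,\sum_iy_iu_i\Big),\qquad\Lambda_t=\operatorname{diag}(e^{t/k_i}).$$

The block $E_k$ is the coordinate subspace of the indices with $k_i=k$. The symbols $E_{>k}$, $E_{\ge k}$ and $E_{\le k}$ denote sums of blocks. Put

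$$N=e^{d\delta R},\qquad\tau=e^{-R/d^2}=N^{-C_0n^2d}. \tag{9}$$

We write $a\lesssim b$ if $a\le N^{O(1)}b$. Here and in Section 4, the constants in $O(\cdot)$ do not depend on $C_0$. Since $\delta R\ge\kappa$, we have $\rho^{O(d)}\lesssim1$. By (9), $\tau$ is smaller than any fixed power of $1/N$ once $C_0$ is large.

For a polynomial $p$ of degree at most $d$, let $\|p\|$ be its maximum modulus on the unit ball. Let $p_\alpha$ be the part of $p$ that is homogeneous of degree $\alpha_k$ in $E_k$ for each $k$. There are at most $(d+1)^d$ such parts. Markov's inequality bounds the homogeneous parts of $p$, and polarization bounds their multilinear forms. Consequently

$$\|p_\alpha\|\lesssim\|p\|,\qquad|\nabla^jp(y)[h_1,\dots,h_j]|\lesssim(1+|y|)^d\,\|p\|\prod_i|h_i|. \tag{10}$$

**Lemma 3.6.** *Every $k_i$ is even, and $\|\varphi\|\lesssim1$. Let $P_k$ be the part of $\varphi$ that has degree $k$ in $E_k$ and involves no other block. There is a polynomial $P$ of degree at most $d$, with $\|\varphi-P\|\lesssim\tau$, such that:*

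*(a) $P_k(v)\gtrsim|v|^k$ for $v\in E_k$;*

*(b) $P-P_2$ does not depend on the variables of $E_2$ and has no terms of degree less than three;*

*(c) $\nabla^{k-1}P(y)[v^{k-1}]=\nabla^kP_k[v^{k-1},y]$ for $v\in E_k$ and $y\in E_2+E_{\ge k}$.*

*Proof.* By (7) and (8), $\|\varphi\circ\Lambda_t\|\lesssim e^t$ for $t\in\{-R,0,R\}$. Let $\omega(\alpha)=\sum_k\alpha_k/k$. Since $\varphi_\alpha\circ\Lambda_t=e^{t\omega(\alpha)}\varphi_\alpha$, (10) gives

$$\|\varphi_\alpha\|\lesssim e^{-R|\omega(\alpha)-1|}. \tag{11}$$

Let $v\in E_k$ be a unit vector. By (7) and (8) with $t=0$, some coefficient of $\lambda\mapsto\varphi(\lambda v)$ has modulus $\gtrsim1$. By (11), all coefficients except that of $\lambda^k$ are $\lesssim e^{-R/d}$ in modulus. As $\varphi(\pm v)\ge0$, it follows that $k$ is even and (a) holds.

For a given $\alpha$, let $k$ be the least index with $\alpha_k>0$, and let $m=\sum_{j>k}\alpha_j$. Define $P$ as the sum of all the $P_k$ and of those $\varphi_\alpha$ that have $m\ge1$, $\alpha_k\le k-2$ and total degree at least three. Properties (b) and (c) follow directly from this definition.

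The omitted parts are of five kinds:

1. $m=0$ and $\alpha_k\ne k$;
2. $m\ge1$ and $\alpha_k\ge k$;
3. $m=1$ and $\alpha_k=1\le k-2$;
4. $m=1$ and $\alpha_k=k-1$;
5. $m\ge2$ and $\alpha_k=k-1$.

In the first four cases $|\omega(\alpha)-1|\ge1/d^2$, so (11) gives $\|\varphi_\alpha\|\lesssim\tau$.

The fifth case needs convexity. Fix $k$, and take $v\in E_k$ and $w\in E_{>k}$ of norm at most one. Then

$$0\le\nabla^2\varphi(\lambda v+w)[w^2]=\sum_\alpha m(m-1)\lambda^{\alpha_k}\varphi_\alpha(v+w),$$

where the sum is over the $\alpha$ supported on indices at least $k$, and $m=\sum_{j>k}\alpha_j$.

Take $\lambda=\pm e^{R/d}$. A term with $\alpha_k\le k-2$ has modulus $\lesssim|\lambda|^{k-2}$. So does a term with $\alpha_k\ge k$ and $m\ge2$, by (11), because then $\omega(\alpha)-1\ge(\alpha_k-k+2)/d$. Since $k-1$ is odd and both signs of $\lambda$ are allowed,

$$\Big\|\sum_{\alpha_k=k-1}m(m-1)\varphi_\alpha\Big\|\lesssim e^{-R/d}\le\tau .$$

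By (10), each part of the fifth kind has norm $\lesssim\tau$. ∎

## 4 A fast local step

In this section we describe a step that reduces the gap by a prescribed factor $\theta$ whenever the corresponding pair is regular. It resembles a conjugate direction process. Along a direction in which $f$ behaves like a $k$th power with $k>2$, it takes a Newton step on the $(k-1)$st derivative. It then passes to a hyperplane conjugate to that direction.

**Procedure FAST$(x,\Delta,\theta)$**

**Step 1.** Set $T=\theta^{-2d^2}$, $H=H(x,\Delta)$, $H'=H(x,T\Delta)$, $y=x$ and $W=\mathbb R^n$.

**Step 2.** Repeat $n$ times:

- From an $H'$-orthonormal basis of $W$, take a member $v$ of largest $H$-norm. Rescale it so that $|v|_H=1$.
- Choose the integer $k\in[2,d]$ for which $T^{1/k}|v|_{H'}$ is closest to $1$ in ratio.
- Let $\ell(z)=\nabla^{k-1}f(z)[v^{k-1}]/\Delta$ and $a=\nabla\ell(y)$. If $a^Tv=0$, stop and report failure.
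- If $k>2$, replace $y$ by $y-\ell(y)\,v/(a^Tv)$.
- Replace $W$ by $\{h\in W\mid a^Th=0\}$.

**Step 3.** Set $\Pi=(H^{-1}+T^{-1/2}H'^{-1})^{-1}$. Let $x^+$ solve (3) with

$$q(z)=\nabla f(y)^T(z-y)+\tfrac12(z-y)^T\big(\nabla^2f(y)+\Delta\Pi\big)(z-y).$$

**Step 4.** Let $\xi=\nabla f(x^+)-\nabla q(x^+)$. Report success if

$$|\xi|_{H^{-1}}\big(|x^+-x|_H+2\gamma\big)\le\theta\Delta, \tag{12}$$

and failure otherwise.

The procedure uses at most one subproblem, which is strongly convex, and $(nd)^{O(1)}$ operations. Steps 2–4 do not depend on the affine coordinates used, so we may study them in normalized coordinates.

**Lemma 4.1.** *Suppose that $F(x)-F^*\le\Delta$ and that $(s,R)=(\log\Delta,\log T)$ is regular. Then Step 2 does not fail. In normalized coordinates, its final point satisfies*

$$|y|\le N^{O(n)},\qquad\operatorname{dist}(y,E_2)\le N^{O(n^2d)}\tau .$$

*Proof.* By (5), Lemma 3.1(c) applies to $x$ and $x^*$ at the levels $\Delta$ and $T\Delta$. With (6) and (8), it gives

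$$|h|_H=e^{\pm O(\delta R)}|h|,\qquad|h|_{H'}=e^{\pm O(\delta R)}|\Lambda_{-R}h|. \tag{13}$$

It also shows that the initial point satisfies $|y|\lesssim1$.

Call a subspace *terminal* if it is $\{0\}$ or has the form $Z\oplus E_{>k}$ with $\{0\}\ne Z\subseteq E_k$. We maintain a terminal subspace $\bar W$ with $\dim\bar W=\dim W$, and numbers $r\ge1$ and $\eta\ge\tau$, such that

$$\operatorname{dist}(h,\bar W)\le\eta|h|\ \ (h\in W),\qquad\operatorname{dist}(y,E_2+\bar W)\le\eta,\qquad1+|y|\le r. \tag{14}$$

Initially $\bar W=\mathbb R^n$, $\eta=\tau$ and $r\lesssim1$.

We claim that there is an absolute constant $C_1$, independent of $C_0$, with the following property. If $N^{C_1}r^{d+1}\eta\le1$, then the next pass does not fail, and (14) holds after it with $N^{C_1}r$ and $N^{C_1}r^{d+1}\eta$ in place of $r$ and $\eta$. Iterating gives $r\le N^{O(n)}$ and $\eta\le N^{O(n^2d)}\tau$. By (9), the proviso then holds in all $n$ passes when $C_0$ is large. Since finally $\bar W=\{0\}$, the claim implies the lemma.

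*The direction.* Let $\bar W=Z\oplus E_{>k}$. By (14), orthogonal projection maps $W$ bijectively onto $\bar W$. Take $0\ne h\in W$ whose projection lies in $Z$. Since $\bar W^\perp\subseteq E_{\le k}$, we have $h\in E_{\le k}$, and so $|\Lambda_{-R}h|\le e^{-R/k}|h|$.

The vector $v$ minimizes $|v|_{H'}/|v|_H$ over $W$ up to a factor $\sqrt n$. Hence (13) gives

$$|v|=e^{\pm O(\delta R)},\qquad|\Lambda_{-R}v|\lesssim e^{-R/k}.$$

If $k<d$, the component of $v$ in $E_{>k}$ thus has norm $\lesssim e^{-R/k+R/(k+1)}\le\tau$; if $k=d$, there is no such component. The component in $\bar W^\perp$ has norm at most $\eta|v|$. The projection $\bar v$ of $v$ on $Z$ therefore satisfies $|v-\bar v|\lesssim\eta$.

It follows that $1\lesssim T^{1/k}|v|_{H'}\lesssim1$. Any other exponent changes this quantity by a factor of at least $1/\tau$, so the procedure selects this same $k$.

*The subspace.* Define $\bar a\in Z$ by $\bar a^Th=\nabla^kP_k[\bar v^{k-1},h]$ for $h\in Z$. Lemma 3.6(a) gives $\bar a^T\bar v=k!\,P_k(\bar v)\gtrsim1$. With (10), this gives $1\lesssim|\bar a|\lesssim1$.

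Choose $\bar y\in E_2+\bar W$ with $|y-\bar y|\le\eta$. Differentiating Lemma 3.6(c), we get $\nabla^kP(\bar y)[\bar v^{k-1},h]=\bar a^Th$ for $h\in\bar W$. On the other hand, $a^Th=\nabla^k\varphi(y)[v^{k-1},h]$. By (10), (14) and $\|\varphi-P\|\lesssim\eta$,

$$|a^Th-\bar a^Th|\lesssim r^d\eta\,|h|\qquad(h\in W). \tag{15}$$

Thus $|a^Tv-\bar a^T\bar v|\lesssim r^d\eta$ and $a^Tv\gtrsim1$, so the pass does not fail.

The subspace $\bar W^+=\bar W\cap\bar a^\perp$ is terminal and has the right dimension. If $h\in W$ and $a^Th=0$, then (15) gives

$$\operatorname{dist}(h,\bar W^+)\le\eta|h|+|\bar a^Th|/|\bar a|\lesssim r^d\eta|h| .$$

*The point.* If $k=2$, then $y$ is unchanged and $E_2+\bar W^+=\mathbb R^n$. If $k>2$, then $\ell(y)=\nabla^{k-1}\varphi(y)[v^{k-1}]$, so Lemma 3.6(c) and (10) give $|\ell(y)-\bar a^T\bar y|\lesssim r^d\eta$. The distance from the new point to

$$\bar y-\frac{\bar a^T\bar y}{\bar a^T\bar v}\,\bar v$$

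is therefore $\lesssim r^{d+1}\eta$. This vector has norm $\lesssim r$, and it lies in $E_2+\bar W^+$ because $\bar a\perp E_2$. The claim follows. ∎

**Theorem 4.2.** *Suppose that $F(x)-F^*\le\Delta$.*

*(i) If FAST$(x,\Delta,\theta)$ reports success, then $F(x^+)-F^*\le\theta\Delta$.*

*(ii) If $(\log\Delta,\ 2d^2\log(1/\theta))$ is regular, then it reports success.*

*Proof.* (i) Since $-\nabla q(x^+)\in\partial\psi(x^+)$, we have $\xi\in\partial F(x^+)$. Hence $F(x^+)-F^*\le\xi^T(x^+-x^*)$. By (5), (6) and Lemma 3.1(c), $|x-x^*|_H\le2\gamma$. The claim now follows from (12).

(ii) We work in normalized coordinates. Let $\tau'$ denote any nonnegative quantity bounded by $N^{O(n^2d)}\tau$. By Lemma 4.1, there is $\bar y\in E_2$ with $|y-\bar y|\le\tau'$ and $|\bar y|\le N^{O(n)}$.

By (13), $\Pi^{-1}$ agrees with $\operatorname{diag}(1+e^{2R/k_i-R/2})$ within a factor $N^{O(1)}$ in the semidefinite order. Every $k_i$ is even. Within such a factor, $\Pi$ is therefore $e^{-R/2}I$ on $E_2$ and $I$ on $E_{>2}$. Since $e^{-R/4}\le\tau$, we get $|\Pi\bar y|\lesssim|\bar y|_\Pi\le\tau'$, and hence $|\Pi y|\le\tau'$.

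Lemma 3.6(b) gives $\nabla^2P(\bar y)=\nabla^2P_2$ and $\nabla P(\bar y)=\nabla^2P_2\,\bar y$. By (10), $\nabla^2\varphi(y)$ is within $\tau'$ of $\nabla^2P_2$, and

$$|\nabla\varphi(y)-\nabla^2\varphi(y)y|\le\tau'. \tag{16}$$

By Lemma 3.6(a) and the form of $\Pi$, all eigenvalues of $Q=\nabla^2\varphi(y)+\Pi$ lie between $N^{-O(1)}$ and $N^{O(1)}$.

In normalized coordinates, $(\nabla q-\nabla f(x^*))/\Delta$ is the map $z\mapsto Qz+c$, where $c=\nabla\varphi(y)-Qy$. We have just shown that $|c|\le\tau'$. Let $z$ represent $x^+$. Monotonicity of $\partial\psi$, applied at $x^+$ and $x^*$, gives $z^T(Qz+c)\le0$. Hence $|z|\le\tau'$.

The vector $\xi/\Delta$ is represented by $\nabla\varphi(z)-Qz-c$. Its norm is at most $\tau'$, because $\nabla\varphi(0)=0$. The left side of (12) is thus at most $N^{O(n^2d)}\tau\Delta$. By (9), this is at most $\tau^{1/2}\Delta=\theta\Delta$ when $C_0$ is large. ∎

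Inequality (16) says that the linearization of $\nabla f$ at $y$ predicts $\nabla f(x^*)$ very accurately. It plays the role of Assumption 5 of [11].

## 5 A globally and uniformly superlinear algorithm

The algorithm does not know the cells. It adjusts $\theta$ by trial, and takes a short safe step whenever FAST fails. Put $\sigma=1/(128\rho^2\gamma^2)$.

**Lemma 5.1.** *Suppose that $F(x)-F^*\le\Delta$, and let $H=H(x,\Delta)$. Let $x^+$ solve (3) with*

$$q(z)=\nabla f(x)^T(z-x)+8\rho^2\Delta|z-x|_H^2. \tag{17}$$

*Then $F(x^+)-F^*\le(1-\sigma)\Delta$.*

*Proof.* The function $m(h)=\nabla f(x)^Th+\psi(x+h)-\psi(x)$ is convex, vanishes at zero, and satisfies $F(x+h)-F(x)=m(h)+D(x,h)$. By Lemmas 3.1(a) and 3.2,

$$D(x,h)\le2\rho^2\Delta|h|_H^2\qquad\text{whenever }|h|_H\le1/(2\rho). \tag{18}$$

Let $h=x^+-x$, so that $m(h)\le-8\rho^2\Delta|h|_H^2$. Suppose that $|h|_H>1/(2\rho)$, and let $h'$ be the positive multiple of $h$ with $|h'|_H=1/(2\rho)$. By convexity, $m(h')\le-2\Delta$. Then (18) gives $F(x+h')\le F(x)-3\Delta/2<F^*$, which is impossible.

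Hence (18) applies to $h$. Compare $h$ with $\lambda(x^*-x)$, where $\lambda=2\sigma$. Since $m(x^*-x)\le F^*-F(x)$ and $|x^*-x|_H\le2\gamma$,

$$F(x^+)-F^*\le(1-\lambda)\big(F(x)-F^*\big)+32\rho^2\gamma^2\lambda^2\Delta\le(1-\sigma)\Delta.\qquad∎$$

**Algorithm USQP**

**initially:** take $x^0$ and $\Delta_0$ from Assumption 3, and set $\theta_0=\bar\theta$;

**for** $j=0,1,2,\dots$

- Call FAST$(x^j,\Delta_j,\theta_j)$;
- **if** it succeeds, set $x^{j+1}=x^+$, $\ \Delta_{j+1}=\theta_j\Delta_j$, $\ \theta_{j+1}=\theta_j^2$;
- **otherwise**, obtain $x^{j+1}$ from (17) with $(x,\Delta)=(x^j,\Delta_j)$, and set $\Delta_{j+1}=(1-\sigma)\Delta_j$, $\ \theta_{j+1}=\min(\bar\theta,\sqrt{\theta_j})$;

**end for**

**Theorem 5.2.** *Suppose that Assumptions 1–3 hold, and apply Algorithm USQP after the reduction of Lemma 2.1. Then $F(x^j)-F^*\le\Delta_j$ for all $j$. There is an absolute constant $C$ such that, for every $\epsilon\in(0,1/3]$, we have $\Delta_j\le\epsilon\Delta_0$ whenever*

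$$j\ge C\,nd^3\log\log(1/\epsilon)+(nd)^C .$$

*Each iteration uses at most two subproblems and $(nd)^C$ further operations.*

*Proof.* The first claim follows from Theorem 4.2(i) and Lemma 5.1. The last follows from Lemma 3.2 and the description of the two steps.

Put $L=\log(1/\epsilon)$, $s_j=\log\Delta_j$ and $R_j=2d^2\log(1/\theta_j)$. For $j=0$ this agrees with the constant $R_0$. A success lowers $s_j$ by $R_j/(2d^2)$ and doubles $R_j$. A failure lowers $s_j$ by an amount in $[\sigma,1]$, and halves $R_j$ unless $R_j=R_0$. We count the iterations with $s_j>s_0-L$.

Let $\mathcal B$ consist of $s_0$, $s_0-L$ and the endpoints of cells that lie between them. Then $|\mathcal B|\le(nd)^{O(1)}$. Let $t_j=\operatorname{dist}(s_j,\mathcal B)$. If $R_j<t_j$, then $(s_j,R_j)$ is regular. By Theorem 4.2(ii),

$$\text{failure at iteration }j\quad\Longrightarrow\quad t_j\le R_j. \tag{19}$$

We show by induction that $t_j\le4R_j$. Initially $t_0=0$. After a success, $t_{j+1}\le5R_j\le4R_{j+1}$. After a failure, (19) gives $t_{j+1}\le R_j+1\le4R_{j+1}$.

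Each success therefore lowers $s_j$ by at least $\max(t_j,1)/(8d^2)$. Consider an interval of length $l$ between consecutive points of $\mathcal B$, and split it dyadically according to the distance from its ends. Each piece contains the starting level of $O(d^2)$ successes, so the interval accounts for $O(d^2\log(2+l))$ successes. By Lemma 3.5, at most $10nd$ intervals have $l>2R_0$, and always $l\le L$. The total number of successes is thus

$$O\big(nd^3\log(2+L)\big)+(nd)^{O(1)} .$$

The failures that halve $R_j$ are no more numerous than the successes. By (19), every other failure starts within $R_0$ of $\mathcal B$. There are at most $|\mathcal B|(2R_0/\sigma+1)=(nd)^{O(1)}$ of these. ∎

When the subproblems can be solved in a polynomial number of operations, so can each iteration. We give two cases.

**Corollary 5.3.** *Under Assumptions 1 and 3, and for $\epsilon\in(0,1/3]$, a feasible point with gap at most $\epsilon\Delta_0$ can be found in $(nd)^{O(1)}\log\log(1/\epsilon)$ operations for each of the following problems:*

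*(a) minimizing $f$ without constraints, or subject to at most $n$ linear equations;*

*(b) finding a minimum-cost flow in a capacitated network with $n$ arcs, where $f(x)=\sum_if_i(x_i)$.*

*Proof.* In case (a), each subproblem is a linear system.

For (b), we use the theorem of Végh [19] that a minimum-cost flow with separable convex quadratic costs can be computed exactly in a number of arithmetic operations polynomial in the number of arcs. It remains to make the subproblems separable.

The reduction of Lemma 2.1 just moves the affine $f_i$ into $\psi$. Let $H_i$ be the output of Lemma 3.2 for the single function $f_i$. We have

$$\max_i\|h_i\|_{x_i,\Delta}\le\|h\|_{x,\Delta}\le\sum_i\|h_i\|_{x_i,\Delta},$$

so $H=\frac1n\operatorname{diag}(H_i)$ satisfies (6). This is the only property of $H$ that we used. Choose $H'$ in the same way, and use bases of coordinate vectors in Step 2. Then $a$ is parallel to $v$, so $W$ remains a coordinate subspace. The matrices $\Pi$ and $\nabla^2f(y)$ are diagonal, and so all subproblems are separable. ∎

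Part (a) includes $\ell_p$ regression for even integers $p$. In connection with (b), Hochbaum [6] showed that dependence on $\epsilon$ is unavoidable for nonquadratic costs in the algebraic computation tree model.

## 6 Lower bounds

We now show that the product $n\log\log(1/\epsilon)$ in Theorem 5.2 is necessary for problem (2) when $\psi$ is accessible only through subproblems. The algorithm may know $f$ and do any amount of computation. For each subproblem, it is told the solution set and the optimal value.

**Theorem 6.1.** *Let $f(x)=\frac14\sum_{i=1}^nx_i^4$, let $m\ge1$ be an integer, and let $\epsilon\le2^{-50n3^m}$. For every deterministic algorithm of the above kind, there are a polyhedral convex $\psi$ and a starting point with gap at most $\Delta_0=1$ on which the algorithm either solves at least $nm$ subproblems or fails to return a point with gap at most $\epsilon$.*

*Proof.* Put $\lambda_i=2^{-10\cdot3^i}$ and $\zeta_j=\lambda_m^{\,j-1}$. An adversary passes through the $nm$ states $(j,i)$, with $1\le j\le n$ and $0\le i<m$, in lexicographic order. In state $(j,i)$, set

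$$\zeta=\zeta_j,\qquad\lambda=\lambda_i,\qquad t=\lambda\zeta,\qquad r=16t,\qquad\mu=128\zeta^2t .$$

Primes denote the values in the next state. Thus $\zeta'\le\zeta$ and $t'\le\lambda^2t$; after the last state we take equality in both.

The adversary keeps a center $z$ and a function $\psi$ that majorizes

$$K(x)=c-\nabla f(z)^T(x-z)+\mu\|x-z\|_\infty$$

and equals it on the cube $\|x-z\|_\infty\le r$. No solution of an earlier subproblem lies in this cube. Initially $z=x^0=(\zeta_1,\dots,\zeta_n)$, $c=0$ and $\psi=K$.

A *move* chooses $z'\in\{z-te_j,\,z,\,z+te_j\}$, where $e_j$ is the $j$th unit vector. It replaces $\psi$ by $\max(\psi,K')$, where

$$K'(x)=c+\tfrac12\mu r-\nabla f(z')^T(x-z)+\mu'\|x-z'\|_\infty .$$

The $j$th coordinates of $z$ and $z'$ stay in $[\zeta/2,3\zeta/2]$, so $\|\nabla f(z')-\nabla f(z)\|_1\le7\zeta^2t\le\mu/16$. Also $\mu'\le\mu/16$. It follows that

$$\big|K'(x)-K(x)-\tfrac12\mu r+\mu\|x-z\|_\infty\big|\le\tfrac18\mu\|x-z\|_\infty+\tfrac1{256}\mu r .$$

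Hence $K'<K$ outside the old cube, and $K'>K$ on the new cube, which lies within $r/8$ of $z$. The move raises $\psi$ by at most $\mu r$, and only inside the old cube. All earlier answers therefore remain valid.

Suppose the algorithm now submits $q$. We claim that after one of the three moves, no minimizer of $q+\psi$ lies in the new cube. The adversary makes that move and then answers.

If the claim is false, then for each $l\in\{-1,0,1\}$ there is a point $p_l$ with

$$\|p_l-(z+lte_j)\|_\infty\le r',\qquad\|\nabla q(p_l)-\nabla f(z+lte_j)\|_1\le\mu' .$$

Since the Hessian of $q$ is symmetric,

$$(p_1-p_0)^T\big(\nabla q(p_{-1})-\nabla q(p_0)\big)-(p_{-1}-p_0)^T\big(\nabla q(p_1)-\nabla q(p_0)\big)=0 .$$

Replace each $p_l$ by $z+lte_j$ and each $\nabla q(p_l)$ by $\nabla f(z+lte_j)$. The left side becomes $6z_jt^3\ge3\zeta t^3$. But the replacement changes it by at most

$$2\big(14\zeta^2t\,r'+2t\mu'+4r'\mu'\big)\le1000\,\zeta^2tt'\le1000\,\lambda\zeta t^3<\zeta t^3 .$$

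This contradiction proves the claim.

Suppose that the algorithm returns $\hat x$ after fewer than $nm$ subproblems. The adversary makes a final move with $|\hat x_j-z'_j|\ge t$. The point $z'$ then minimizes $F$. By (5), with $h=\hat x_j-z_j'$,

$$F(\hat x)-F^*\ge\tfrac32z_j'^2h^2+z'_jh^3+\tfrac14h^4\ge\frac{h^4}{12}\ge\frac{\lambda_m^{4n}}{12}>\epsilon .$$

Finally, $x^0$ minimized the initial objective, and all the moves together raise $\psi$ by at most $\sum\mu r<1$. Hence $F(x^0)-F^*\le1$. ∎

The dependence on $\epsilon$ in Corollary 5.3 also cannot be improved by an iteration that has rational constants and uses $\epsilon$ only in its stopping test.

**Proposition 6.2.** *Let $f(x)=x^6/6+9x^2/2+x$, $\psi=0$ and $d=6$. If $x$ is obtained from a fixed finite set of rationals by $t\ge1$ operations, then $f(x)-\min f\ge\exp(-C^t)$, where $C$ depends only on the set.*

*Proof.* The minimizer $x^*$ is a root of $x^5+9x+1$. This polynomial is irreducible modulo 5 and equals $(x^2+x+1)(x^3+x^2+1)$ modulo 2. Its Galois group is therefore $S_5$. Hence $x^*$ is not expressible by radicals, and $x\ne x^*$.

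The number $x-x^*$ has degree at most $5\cdot6^t$. Its logarithmic Weil height is at most exponential in $t$, since one operation takes numbers of height at most $h$ to a number of height $O(h+1)$. By Liouville's inequality, a nonzero algebraic number of degree $g$ and height $h$ has modulus at least $e^{-gh}$. Since $f''\ge9$, the result follows. ∎

## 7 Conclusions and discussion

For convex polynomial objectives, superlinear convergence holds with a global estimate that depends only on the dimension and the degree. Degeneracy and near degeneracy force at most $O(nd)$ long phases, and each is crossed in a doubly logarithmic number of iterations.

The results have three limitations. First, $f$ must be a polynomial that is convex on all of $\mathbb R^n$, whereas [11] allows smooth functions that are convex only on the feasible set. Second, we count exact real operations and exact subproblem solutions, and we make no claim about bit complexity or numerical stability. Third, the additive term in (4) is a polynomial of high degree, which we have not tried to reduce.

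For problem (1) with a general matrix $A$, Theorem 5.2 is a reduction to convex quadratic programming. A strongly polynomial algorithm for that problem would extend Corollary 5.3 to all of (1). Such an algorithm has recently been announced for linear programming [21]; our results do not depend on it. We leave open whether a bound like (4) holds when the constraints are also convex polynomials.
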